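# Tight Bounds on Area and Yield for VLSI Layouts of Degree-Four Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small the critical area of a chip, and hence its expected number of wiring faults, can be when placement, routing and wire widths are all free. The circuit is a connected graph $G$ with $n$ vertices and maximum degree four. There are two routing planes, and defect sizes obey the inverse cube law. If cells may be magnified, the minimum is $\Theta(n+\mathrm{cr}(G))$, where $\mathrm{cr}$ is the crossing number. In the same model we determine, up to constant factors, the worst-case tradeoff between chip area and critical area for planar graphs. One end of this tradeoff shows that every planar graph of maximum degree four has a grid layout, with crossings, of area $O(n\log n)$. This improves the $O(n\log^2 n)$ bound of Leiserson and Valiant and matches Leighton's lower bound.

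**Categories and Subject Descriptors:** B.7.2 [**Integrated Circuits**]: Design Aids—*Layout*; G.2.2 [**Discrete Mathematics**]: Graph Theory

**General Terms:** Theory

**Keywords:** Critical area, crossing number, layout area, planar graphs, power diagrams

## 1. INTRODUCTION

Wide, well separated wires are less likely to be damaged by a particle, but they need room. Müller [11] built this conflict into global routing, using critical area [8] to measure yield loss. His algorithm approximately minimizes a linearized estimate of critical area for a given placement on a given chip. It leaves open which yield a circuit can achieve at all, and how much area this takes.

Our starting point is a feature of the cost formulas in [11, section 5]. Under the inverse cube law, cost per unit length is halved when width and spacing are doubled. Magnifying a layout therefore leaves its critical area unchanged. However, different parts of a layout can be magnified by different factors. We show that this freedom makes the minimum critical area proportional to the number of vertices plus the crossing number.

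The corresponding question for area is classical. In Thompson's grid model [15], Leiserson [7] and Valiant [16] laid out every planar graph of maximum degree four in area $O(n\log^2 n)$. Replacing crossings by vertices gives $O((n+\mathrm{cr}(G))\log^2 n)$ for non-planar graphs of that degree (see also [2]). Leighton [6] proved that a planar graph, the tree of meshes, needs area $\Omega(n\log n)$. To our knowledge, these are still the best published bounds. We close the gap by proving the upper bound $O((n+\mathrm{cr}(G))\log n)$.

Both results come from one recursive construction. It has logarithmically many levels, so it cannot afford to waste a constant fraction of the area per level. We divide the available region by a power diagram, which wastes nothing, and pull the parts apart to make room for wires. The parts can be arbitrarily thin. We therefore decompose the graph so that each piece fits into a narrow neighbourhood of *any* convex polygon of the right area.

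Section 2 defines the model and states the theorems. Section 3 reduces layout to a relaxed problem in which wires may overlap. Section 4 decomposes planar graphs, and section 5 assembles the layout. Section 6 proves the lower bounds, and section 7 collects the consequences.

## 2. THE LAYOUT PROBLEM

Throughout, $G$ is a connected graph with $n\ge4$ vertices and maximum degree at most four, and $M:=n+\mathrm{cr}(G)$. We write $|X|$ for area or cardinality, $B(x,r)$ for a closed disk, and $B(r):=B(0,r)$. Sums of sets are Minkowski sums.

A *layout* of $G$ lies in a square $\Omega$, and its *area* is $|\Omega|$. The vertices are represented by disjoint axis-parallel squares of side at least 1, called *cells*. Each edge is represented by a *net* that connects its two cells and avoids the interiors of all cells. A net consists of axis-parallel rectangles on two routing planes, and of vias covered by its metal on both planes. All these shapes have sides at least 1. On each plane, different nets have distance at least 1.

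A particle is a disk on a routing plane or on the via plane. It causes a *short* if it meets two nets. It causes an *open* if its removal disconnects the two cells of a net. Let $t_{\rm short}(y,z)$ and $t_{\rm open}(y,z)$ be the infima of the radii of such particles centred at $y$ on plane $z$. As in [11], radii have density proportional to $r^{-3}$. Up to constant weights, the *critical area* is then

$$\mathrm{CA}:=\sum_z\int_\Omega\left(t_{\rm short}(y,z)^{-2}+t_{\rm open}(y,z)^{-2}\right)dy .$$

It is proportional to the expected number of faults and invariant under magnification.

A *grid layout* maps vertices to distinct integer points and edges to grid paths that meet only in common ends and proper crossings. Its area is that of its bounding box.

**THEOREM 1.** *For every $K\ge1$, the graph $G$ has a layout of area $O(KM^{1+1/K})$ with $\mathrm{CA}=O(KM)$. If all cells must be unit squares, the same holds with $\mathrm{CA}=O(KM+n(\log n)/K)$. Moreover, $G$ has a grid layout of area $O(M\log n)$.*

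**THEOREM 2.** *Every layout of $G$ has $\mathrm{CA}=\Omega(M)$. For every $n\ge4$ there is a planar $G$ whose layouts all have area $A=\Omega(n\log n)$ and satisfy*

$$\mathrm{CA}\cdot\log\Big(2+\frac{A}{n\log n}\Big)=\Omega(n\log n).$$

All implied constants are absolute.

## 3. SKETCHES AND DETAILED ROUTING

Two squares with disjoint interiors are *adjacent* if a side of one is contained in a side of the other. In a dyadic partition of a square, the members that meet a given connected subset form a connected family under adjacency.

We use Whitney decompositions [14], counted by the integral familiar from mesh generation [12]. Let $t\ge\frac12$ be a 1-Lipschitz function on $\Omega$, bounded by the side of $\Omega$. Starting with $\Omega$, quarter each square $W$ as long as its side $s(W)$ exceeds $\frac14\min_W t$. Call the resulting squares the *tiles* of $t$. Comparing a tile with its parent gives

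$$4s(W)\le t\le 11s(W)\quad\text{on }W. \tag{1}$$

Hence there are $O(\int_\Omega t^{-2})$ tiles, and the sides of touching tiles differ by a factor of at most 2.

A *sketch* of a graph assigns a nonempty compact connected set $S_v\subset\mathbb R^2$ to each vertex, with $S_u\cap S_v\ne\emptyset$ for each edge $uv$. Other intersections are allowed. The *load* of a region is the number of sets $S_v$ that meet it.

**LEMMA 3.** *Let the square $\Omega$, of side at least $p_{\max}$, contain a sketch of $G$. Let $p:\Omega\to[1,p_{\max}]$ be measurable, and suppose that every disk $B(y,p(y))$ has load $O(1)$. Then $G$ has each of the following, with area $O(|\Omega|)$:*

- *a layout with $\mathrm{CA}=O(\int_\Omega p^{-2})$;*
- *a layout with unit cells and $\mathrm{CA}=O(\int_\Omega p^{-2}+n\log(2p_{\max}))$;*
- *a grid layout.*

PROOF. Put $t(y):=\sup_{y'}(p(y')-|y-y'|)$. This function is 1-Lipschitz and satisfies $p\le t\le p_{\max}$. The open disk of radius $t(y)$ around $y$ has load $O(1)$, and by (1) so has every tile.

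Assign each vertex $v$ to a tile meeting $S_v$. For each edge $uv$, join the two tiles by a simple path of adjacent tiles that meet $S_u\cup S_v$. Every tile receives $O(1)$ vertices and paths. On each segment shared by two tiles, give the crossing paths distinct points from a fixed rational pattern, scaled to the segment.

Up to scaling, only finitely many switchbox problems now occur in the tiles. Fix for each an orthogonal drawing with crossings and rational coordinates, touching the tile boundary only at the prescribed points. Put horizontal and vertical segments on different planes, with vias at the bends. In tile $W$, use wire width $\gamma s(W)$ and cell side $10\gamma s(W)$, for a small constant $\gamma$. Then no particle of radius below $\gamma s(W)/10$ centred in $W$ causes a fault. So each tile contributes $O(1)$ to CA. Magnification by a constant restores minimum width and spacing.

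To obtain unit cells, shrink each cell to the concentric unit square. Prolong its wires inwards, halving their width whenever the distance to the centre halves, down to width 1. This involves $O(\log(2p_{\max}))$ annuli per cell, each contributing $O(1)$ to CA.

For the grid layout, use $t\equiv1$. All tiles are then equal, and it suffices to clear denominators. □

Turn the crossings of an optimum drawing of $G$ into vertices, discard parallel edges, and add edges to obtain a planar triangulation $G'$ on $M$ vertices. It suffices to sketch $G'$. Indeed, orient $G$ arbitrarily and add to $S_v$ the sets of all crossings on edges leaving $v$. This gives a sketch of $G$ and at most doubles all loads.

## 4. DECOMPOSING PLANAR GRAPHS

### 4.1 A quadtree with small cuts

As in [9], we find cuts in a circle packing. By Koebe's theorem [5], the vertices of $G'$ can be represented by closed disks $D_v$ with disjoint interiors, such that adjacent vertices have touching disks. Let $r_v$ be the radii. After a Möbius transformation, three mutually tangent disks have radius $1/10$, and all others lie in the gap between them.

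Suppose that a unit square $Q_0$ contains the packing in its interior. Define a finite quadtree $\mathcal T$ with root $Q_0$ by quartering a closed square $Q$, of side $\ell(Q)$, whenever it meets a disk of radius at most $\ell(Q)$. Let $V(Q)$ and $V_\partial(Q)$ be the sets of vertices whose disks meet $Q$ and $\partial Q$, respectively. Only $O(1)$ disks of radius above $\ell(Q)$ meet $Q$. In particular, $|V(Q)|=O(1)$ for leaves.

Define $\beta(Q)$ by letting $\beta(Q)/\ell(Q)$ be the least power of two that is at least

$$\max_{R\in\mathcal T,\ R\supseteq Q}\frac{1+|V_\partial(R)|}{\ell(R)} .$$

Then $\beta(Q)\ge1+|V_\partial(Q)|$. If $Q$ has parent $Q'$, either $\beta(Q)=\beta(Q')/2$ or $\beta(Q)\ge\beta(Q')$. In the second case we call $Q$ a *jump*. The root is a jump, too. Put $j(Q):=\beta(Q)^2$ for jumps and $j(Q):=0$ otherwise.

**LEMMA 4.** *The square $Q_0$ can be chosen such that $\sum_{Q\in\mathcal T}j(Q)=O(M)$.*

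PROOF. We first show that $|\mathcal T|=O(M)$ for every choice of $Q_0$. Let $Q$ be a non-leaf of side $\ell\le10^{-3}$, and let $3Q$ be the concentric square of side $3\ell$. At most two disks of radius at least $100\ell$ meet $3Q$. Otherwise we would find three points at mutual distance at least $200\ell$ in a disk of radius $103\ell$. In particular, one of the three outer disks misses $3Q$.

As $G'$ is 3-connected, a path avoiding those two large disks leads from a small disk meeting $Q$ to this outer disk. Hence the disks of radius below $100\ell$ that meet $3Q$ have total radius at least $\ell/2$. Charge $2r_v/\ell$ to each of them. A disk is charged $O(1)$ times for each dyadic $\ell>r_v/100$, so its total charge is $O(1)$. This proves $|\mathcal T|=O(M)$.

Let $2D_v$ be the concentric disk of radius $2r_v$, and put $f:=\sum_v r_v^{-1}\mathbf 1_{2D_v}$. The Hardy–Littlewood maximal function $g^*$ satisfies $\|g^*\|_2=O(\|g\|_2)$ [14]. For $g\ge0$ we thus have

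$$\int fg=O\Big(\sum_v r_v^{-1}\int_{D_v}g^*\Big)=O(\sqrt M\,\|g\|_2),$$

so $\|f\|_2^2=O(M)$.

Let $\delta(Q)$ be the mean of $f$ over $\partial Q$ minus its mean over $Q$. Each $v\in V_\partial(Q)$ with $r_v\le\ell(Q)$ contributes at least 1 to $\int_{\partial Q}f$. Therefore

$$\frac{1+|V_\partial(Q)|}{\ell(Q)}=O\Big(f^*(x)+|\delta(Q)|+\frac1{\ell(Q)}\Big)\quad\text{for }x\in Q. \tag{2}$$

Now shift the standard dyadic grid by a uniform vector in $[0,1]^2$, and rotate it by a uniform angle. With probability at least $1/4$, one of its unit squares contains the packing in its interior. Let $\nu$ be the uniform probability measure on the boundary of $[0,1]^2$ minus that on $[0,1]^2$. Its Fourier transform satisfies

$$|\hat\nu(\eta)|=O(|\eta|)\quad\text{and}\quad|\hat\nu(\eta)|=O\Big(\frac1{1+|\eta_1|}+\frac1{1+|\eta_2|}\Big).$$

So the mean of $|\hat\nu|^2$ over the circle of radius $r$ is $O(\min\{r^2,1/r\})$. Averaging over the shift and applying Plancherel's identity gives

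$$\mathbb E\sum_{Q:\,\ell(Q)=\ell}\ell^2\delta(Q)^2=O\Big(\int|\hat f(\xi)|^2\min\Big\{\ell^2|\xi|^2,\frac1{\ell|\xi|}\Big\}\,d\xi\Big).$$

The sum of this over $\ell=1,\frac12,\frac14,\dots$ is $O(\|f\|_2^2)$. By Markov's inequality, we can fix $Q_0$ with $\sum_{Q\in\mathcal T}\ell(Q)^2\delta(Q)^2=O(M)$.

The ratio $\beta/\ell$ at least doubles from one jump to the next on a branch. Hence

$$\sum_Q j(Q)=O\Big(\int_{Q_0}\max_{Q\in\mathcal T,\ Q\ni x}\frac{(1+|V_\partial(Q)|)^2}{\ell(Q)^2}\,dx\Big).$$

By (2), this is $O(\|f^*\|_2^2+\sum_Q\ell(Q)^2\delta(Q)^2+|\mathcal T|)=O(M)$. □

### 4.2 Weights

We use heavy paths [13], with discounted weights. Put $m(Q):=j(Q)$ for leaves. For any other square, call a child $Q_1$ of largest weight *heavy* and the other three *light*, and put

$$m(Q):=j(Q)+m(Q_1)+\tfrac12\big(m(Q_2)+m(Q_3)+m(Q_4)\big).$$

Summing over $\mathcal T$ gives

$$m(Q_0)+\tfrac12\sum_{Q\text{ light}}m(Q)=\sum_Q j(Q)=O(M). \tag{3}$$

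Call $Q$ *rough* if $m(Q)\ge\beta(Q)^2$, and *flat* otherwise. Jumps are rough. Define the *width* $w_Q:=\max\{\beta(Q),\sqrt{m(Q)}\}\ge1$. A child $R$ of $Q$ has $w_R^2\le\max\{\beta(Q)^2/4,\,m(R)\}$. Thus $w_R\le w_Q$, and $w_R^2\le\frac23w_Q^2$ if $R$ is light.

Let $Q=R_0,\dots,R_h$ be the path from $Q$ to a leaf through heavy children. Let $\mathcal L$ be the set of light children of its members. We have $m(Q)=\sum_i j(R_i)+\frac12\sum_{R\in\mathcal L}m(R)$ and $\beta(R_i)^2\le\beta(R_{i-1})^2/4+j(R_i)$. It follows that

$$\sum_i\beta(R_i)^2+\sum_{R\in\mathcal L}w_R^2=O(w_Q^2). \tag{4}$$

### 4.3 Plans

A plan is a global routing of the upper part of a subtree. A *plan* for $Q\in\mathcal T$ specifies rough non-leaf squares $R\subseteq Q$ of $\mathcal T$ with disjoint interiors, called *holes*. A vertex of $V(Q)$ is *visible* unless its disk lies in the interior of a hole.

The plan also specifies a dyadic partition of a square, whose side is a power of two, into *boxes* of side at least 1. A box of side $s$ is labelled with $O(s)$ visible vertices. We require:

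- **(P1)** The boxes labelled with a given visible vertex form a nonempty connected family.
- **(P2)** Each hole $R$ has its own box, of side at least $w_R$, whose labels include $V_\partial(R)$.
- **(P3)** For each leaf $L\subseteq Q$ not contained in a hole, the labels of some box include $V(L)$.
- **(P4)** Each vertex of $V_\partial(Q)$ labels a box with a side on the boundary of the plan.

Magnification by a power of two preserves these properties.

**LEMMA 5.** *For each integer $k\ge0$ there is a constant $c_k$ such that every $Q\in\mathcal T$ has a plan of side at most $c_kw_Q$ whose holes satisfy $w_R^2\le(2/3)^kw_Q^2$.*

PROOF. For a leaf, one unit box labelled $V(Q)$ suffices. For non-leaves we use induction on $k$.

Let $k=0$. If $Q$ is rough, make it a hole and use one box. If $Q$ is flat, partition it into the maximal squares $R\subseteq Q$ of $\mathcal T$ that are rough or leaves. The non-leaves among them are the holes.

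A child of a flat square $Q'$ is not a jump, since its weight would then be at least $\beta(Q')^2>m(Q')$. So all these $R$ have the same ratio $\beta/\ell$ as $Q$. They also satisfy $w_R\le2\beta(R)$, because their parents are flat. Magnify the partition so that each $R$ gets side $2\beta(R)$. Label leaves with $V(R)$ and holes with $V_\partial(R)$. Then (P1) holds because $D_v\cap Q$ is connected, and the other properties are immediate.

For the step from $k$ to $k+1$, take the heavy path $R_0,\dots,R_h$ as above. For $i<h$, let $U_i$ be the union of $V_\partial(R)$ over the four children $R$ of $R_i$. Add $V(R_h)$ to $U_{h-1}$. Let $s_i$ be the least power of two that bounds both the $\beta$-values of these children and the sides of the plans of the three light ones. Then $|U_i|=O(s_i)$, and $\sum s_i^2=O(c_k^2w_Q^2)$ by (4).

*Block $i$* is an $8\times8$ array of squares of side $s_i$. Choose three squares that touch neither each other nor the boundary of the array. Fill them with the three plans, suitably magnified. The other 61 squares are boxes labelled $U_i$. A vertex of $U_i$ that occurs in the plan of a light child $R$ belongs to $V_\partial(R)$. So, by (P4), the boxes with any given label are connected within the block.

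Suppose that $v$ occurs in blocks $i<i'$. Then $D_v$ meets $R_{i'}$ and is not interior to $R_{i+1}$. Hence $v\in V_\partial(R_a)\subseteq U_{a-1}\cap U_a$ for $i<a\le i'$. To obtain (P1), it thus suffices to connect blocks $a-1$ and $a$ for the labels $V_\partial(R_a)$.

Hilbert's curve [4] identifies the dyadic subsquares of side $s$ of a square with the intervals $[bs^2,(b+1)s^2]$, for integers $b$. Abutting intervals correspond to adjacent squares. Place the blocks in order, each on the first interval of its size after the previous block. A gap before block $a$ occurs only if $s_{a-1}<s_a$, and it is shorter than $64s_a^2$. Fill it with boxes of side $s_{a-1}$ labelled $V_\partial(R_a)$.

The total length used is at most $128\sum s_i^2$. Take the smallest square with side a power of two that accommodates it, and fill the remainder with unlabelled unit boxes. Block 0 lies in a corner, which gives (P4). All holes come from light children, which gives the additional factor $2/3$. □

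### 4.4 Frames

We next fold a plan into a strip and draw its wires. The strip may be longer than $w_Q$ by a large constant factor, but it must extend only $w_Q$ from its axis.

**LEMMA 6.** *There is a constant $\lambda\ge1$ such that every $Q\in\mathcal T$ has a* frame. *It consists of holes $R$ with $w_R\le w_Q/100$, a square $X_R$ with centre $x_R$ for each hole, a connected finite union of segments $F_v$ for each visible vertex, and a ray $T_v$ starting in $F_v$ for each $v\in V_\partial(Q)$. With $T_v:=\emptyset$ for other vertices, the following hold.*

- **(F1)** *All $F_v$ and $X_R$ lie in $[0,\lambda w_Q]\times[-w_Q,w_Q]$. The squares $X_R$ have mutual distance greater than 2.*
- **(F2)** *The disk $B(x_R,6w_R)$ lies in $X_R$ and meets no $F_v\cup T_v$. For $v\in V_\partial(R)$, the set $F_v$ contains a* ring, *that is, the boundary of a square that lies in $X_R$ and contains this disk.*
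- **(F3)** *If $u,v\in V(L)$ for a leaf $L\subseteq Q$ not contained in a hole, then $F_u\cap F_v\neq\emptyset$.*
- **(F4)** *Every unit disk meets $O(1)$ of the sets $F_v\cup T_v$.*

PROOF. Apply Lemma 5 with a fixed $k$ such that $(2/3)^k\le10^{-4}$. Let $a$ be the power of two in $(w_Q/96,w_Q/48]$. We may assume that the plan has side at least $a$. Cut it into $b=O(1)$ dyadic *panels* of side $a$. Replace each box larger than a panel by its panels, with the same labels. If the box belonged to a hole, one of these panels takes over that role.

Let $U$ be the set of labels of boxes with a side on a panel boundary. Then $|U|=O(a)$ and $V_\partial(Q)\subseteq U$. Take a $3\times(2b+1)$ array of squares of side $a$. Put the panels in the even positions of its middle row, and label all other squares with $U$. This preserves (P1)–(P3). Magnify by 32. The array now fits into the rectangle of (F1), and every box of side $s$ has $s\ge1/3$ and $O(s)$ labels.

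In a box of side $s$, give each label the boundary of a concentric square, with half-sides evenly spaced in $[s/4,3s/8]$. Also give each label a *port* on the top side. For two adjacent boxes, give each common label a common port on their shared segment. On each side or segment, space these ports evenly. From every port, draw a segment towards the centre of the box, ending at the concentric square of half-side $s/4$.

Let $F_v$ be everything drawn for $v$. Each segment crosses all square boundaries drawn in its box. So $F_v$ is connected by (P1), and (F3) follows from (P3). Let $T_v$ run upwards from the top port of $v$ in the upper left box.

If the box of a hole $R$ has side $s$, let $X_R$ be the concentric square of half-side $3s/8$. Since $s\ge32w_R$, we obtain (F1) and (F2). Finally, a unit disk meets $O(1)$ boxes. In each, the square boundaries and the ports have bounded density, and the segments converge by a factor of at most 2. This proves (F4). □

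The *frame tree* $\mathcal F$ has root $Q_0$, and the children of a node are the holes of its frame. All its nodes are rough. Their widths fall by a factor of at least 100 per level, so the depth $d$ of $\mathcal F$ satisfies $2d\le\ln M+O(1)$.

The nodes of $\mathcal F$ on one heavy path of $\mathcal T$ are nested. Their squared widths therefore sum to at most twice the weight of the top of that path. By (3),

$$\sum_{Q\in\mathcal F}w_Q^2=O(M). \tag{5}$$

## 5. ASSEMBLING THE LAYOUT

### 5.1 Making room

The next lemma blows up given points to regions of prescribed area without bringing any two points closer together. It combines power diagrams with Minty's parametrization of monotone relations [10].

**LEMMA 7.** *Let $P$ be a convex polygon, let $x_1,\dots,x_r$ be distinct points, and let $A_i>0$ with $\sum A_i\le|P|$. There is a semialgebraic 1-Lipschitz map $\Psi:\mathbb R^2\to\mathbb R^2$ such that each $\Psi^{-1}(x)$ is a nonempty convex subset of $x+P$, and $\Psi^{-1}(x_i)$ is a polygon of area at least $A_i$. Preimages of closed connected sets are connected.*

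PROOF. For $r=0$, use a translation. Otherwise we use the theorem of Aurenhammer, Hoffmann and Aronov [1] that the cells of a power diagram with given sites can divide $P$ in any prescribed positive proportions. It provides a function $g(y)=\max_i(\langle x_i,y\rangle-h_i)$ such that the polygon $P_i\subseteq P$ on which the $i$-th term is maximal has area at least $A_i$.

Let $\Gamma(x)$ be the set of maximizers of $\langle x,y\rangle-g(y)$ over $y\in P$. It is nonempty and convex, and $\Gamma(x_i)=P_i$. For $y\in\Gamma(x)$ and $y'\in\Gamma(x')$, adding the two optimality inequalities gives $\langle x-x',y-y'\rangle\ge0$. Hence

$$|(x+y)-(x'+y')|\ge|x-x'| .$$

The sets $x+\Gamma(x)$ are therefore disjoint. They cover the plane: if $y$ minimizes $g(y)+\frac12|z-y|^2$ over $P$, then $y\in\Gamma(z-y)$. Let $\Psi$ map $x+\Gamma(x)$ to $x$. This map is semialgebraic, 1-Lipschitz and proper. It is thus a closed surjection with connected fibres, which implies the last claim. □

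### 5.2 Layout Algorithm

We may assume $K\ge2$. Put $q:=1+1/K\le\frac32$. For $Q\in\mathcal F$ define its *pitch*, *length* and *area* by

$$p_Q:=q^{\,d-\mathrm{depth}(Q)},\qquad L_Q:=\lambda p_Qw_Q,\qquad A_Q:=q\Big(\sum_RA_R+KL_Q^2\Big).$$

Here and below, $R$ ranges over the children of $Q$ in $\mathcal F$. A superscript indicates the frame to which a set belongs.

**Layout Algorithm**
*Input:* The frame tree $\mathcal F$ and $K\ge2$.
*Output:* A sketch of $G'$.

Start with $S_v:=\emptyset$ for all $v$. Let $P_{Q_0}$ be a square of area $A_{Q_0}$, and call Place$(Q_0)$.

**Procedure Place$(Q)$:**

① Let $e$ be a unit vector along a diameter of $P_Q$. Set $P':=P_Q\cap(P_Q-L_Qe)$.

② Magnify the frame of $Q$ by $p_Q$, and rotate it so that its axis is $[0,L_Q]e$.

③ Apply Lemma 7 to $P'$, the points $x_R$ and the areas $A_R$, obtaining $\Psi_Q$. Add $\Psi_Q^{-1}(F^Q_v)$ to $S_v$ for each visible $v$.

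④ **For** each child $R$ **do**:

- Choose a convex polygon $P_R\subseteq\Psi_Q^{-1}(x_R)$ of area $A_R$, and call Place$(R)$.
- For each $v\in V_\partial(R)$, add a *link* to $S_v$. This is a path from $\Psi_R^{-1}(F_v^R)$ to $\Psi_Q^{-1}(F_v^Q)$ inside $\Psi_R^{-1}(F_v^R\cup T_v^R)\cap\Psi_Q^{-1}(X_R)$.

To analyze the algorithm, put

$$N_Q:=P_Q+B(p_Qw_Q),\qquad N_Q^+:=P_Q+B(3p_Qw_Q).$$

For a child $R$ of $Q$, also put $O_R:=P_R+B(6p_Qw_R)$.

**LEMMA 8.** *All steps can be carried out, and the result is a sketch of $G'$ in $N_{Q_0}$. If $y\in N_Q^+$, and $y\notin N_R^+$ for all children $R$ of $Q$, then $B(y,p_Q)$ has load $O(1)$.*

PROOF. Let $h$ be the extent of $P_Q$ perpendicular to $e$. By convexity, $A_Q\ge h\cdot\mathrm{diam}(P_Q)/2\ge h^2/2$. Step ① shortens each chord parallel to $e$ by at most $L_Q$. Hence

$$|P'|\ge A_Q-L_Q\sqrt{2A_Q}\ge A_Q-\frac{A_Q}{K+1}-\frac{K+1}2L_Q^2\ge\sum_RA_R ,$$

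so Lemma 7 applies.

Since $P'+[0,L_Q]e\subseteq P_Q$, property (F1) shows that all sets $\Psi_Q^{-1}(F_v^Q)$ and $\Psi_Q^{-1}(X_R)$ lie in $N_Q$. As $\Psi_Q$ is 1-Lipschitz, it maps $O_R$ into the magnified disk of (F2). Consequently,

$$N_R\subseteq N_R^+\subseteq O_R\subseteq\Psi_Q^{-1}(X_R)\subseteq N_Q . \tag{6}$$

*Links exist.* The set $\Psi_R^{-1}(F_v^R\cup T_v^R)$ is unbounded, connected and semialgebraic, hence path-connected. Follow a path in it from $\Psi_R^{-1}(F_v^R)\subseteq N_R$ to a point outside $N_Q$. Its image under $\Psi_Q$ starts inside the ring of $v$ and ends outside $X_R$. Stop when the image first meets the ring.

*The result is a sketch.* For a vertex $v$, let $Q$ be the deepest node of $\mathcal F$ that contains $D_v$ in its interior. Then $v$ is visible exactly in $Q$ and in those descendants that meet $D_v$. These nodes form a subtree, and each member $R\ne Q$ has $v\in V_\partial(R)$. So the links make $S_v$ connected.

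For an edge $uv$, some leaf of $\mathcal T$ contains the point where $D_u$ and $D_v$ touch. Apply (F3) in the deepest node of $\mathcal F$ containing that leaf. Since the maps $\Psi_Q$ are onto, $S_u$ meets $S_v$.

*Loads are bounded.* The *wiring* of a node $Q$ consists of the sets $\Psi_Q^{-1}(F_v^Q)$ and the links to its parent. It lies in the sets $\Psi_Q^{-1}(F^Q_v\cup T^Q_v)$. By (F4), a disk of radius $p_Q$ meets it for only $O(1)$ vertices. By (F2), it avoids $O_R$ for every child $R$.

By (6), the wiring of $R$ and all its descendants lies in $\Psi_Q^{-1}(X_R)$, and that of its proper descendants lies in $N_R$. For different children, the sets $\Psi_Q^{-1}(X_R)$ are more than $2p_Q$ apart. Induction from the root now shows that $O_Q$ meets only wiring of $Q$ and its descendants.

Let $y$ be as in the statement. If $Q\ne Q_0$, the disk $B(y,p_Q)$ lies in $O_Q$. It misses every $N_R$, because $p_Q\le2p_Rw_R$. So it meets only the wiring of $Q$ and of at most one child $R$. It is covered by nine disks of radius $p_R$, and the claim follows. □

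### 5.3 Area and critical area

PROOF OF THEOREM 1. Put $a_Q:=A_Q/p_Q^2$ and $E:=qK\lambda^2\sum_{Q\in\mathcal F}w_Q^2$. By (5), $E=O(KM)$. The recursion $a_Q=q^{-1}\sum_Ra_R+qK\lambda^2w_Q^2$ gives

$$a_{Q_0}\le E,\qquad\sum_Qa_Q\le(K+1)E. \tag{7}$$

Let $\Omega$ be the square obtained by moving each side of $P_{Q_0}$ outwards by $p_{Q_0}w_{Q_0}\le\sqrt{A_{Q_0}}$. Then $N_{Q_0}\subseteq\Omega\subseteq N_{Q_0}^+$, and

$$|\Omega|\le9A_{Q_0}\le9q^{2d}E=O(KM^{1+1/K}).$$

For $y\in\Omega$, let $p(y):=p_Q$, where $Q$ is the deepest node with $y\in N_Q^+$. By Lemma 8, we can apply Lemma 3 with $p_{\max}=q^d$. It remains to bound $\int p^{-2}$. Define

$$Y_Q:=\frac{A_Q-\sum_RA_R}{p_Q^2},\qquad Z_Q:=\frac{|N_Q^+|-A_Q}{p_Q^2}.$$

Then $\int_\Omega p^{-2}\le\sum_Q(Y_Q+Z_Q)$. Since $1-q^{-2}\le2/(K+1)$, (7) gives

$$\sum_QY_Q=a_{Q_0}+(1-q^{-2})\sum_{Q\ne Q_0}a_Q\le3E .$$

The terms $Z_Q$ account for thin polygons. By Steiner's formula, $|P+B(r)|-|P|=r\,\mathrm{perimeter}(P)+\pi r^2$ for convex $P$. The radius defining $O_R$ is $2q$ times the radius defining $N_R^+$. Hence $|O_R|\ge A_R+2qp_R^2Z_R$. The sets $O_R$ are disjoint subsets of $N_Q^+$, so

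$$\sum_RZ_R\le\frac q2(Y_Q+Z_Q)\le\frac34(Y_Q+Z_Q).$$

Summing over $Q$ gives $\sum Z_Q\le4Z_{Q_0}+3\sum Y_Q$. As $Z_{Q_0}\le49a_{Q_0}$, we conclude that $\int_\Omega p^{-2}=O(KM)$.

Finally, $M=O(n^2)$, so $\log(2p_{\max})=O(1+(\log n)/K)$. Lemma 3 now gives the first two statements. Choosing $K=\max\{2,\ln M\}$ gives the third. □

## 6. LOWER BOUNDS

The lower bounds use shorts only. The hard graph is a four-way version of Leighton's tree of meshes [6]. We measure its wires by a weight derived from a maximal function, a device known from harmonic analysis (cf. [3]).

PROOF OF THEOREM 2. Given a layout, let $t(y)$ be the minimum of the side of $\Omega$ and the values $t_{\rm short}(y,z)$ on the two routing planes. This function is 1-Lipschitz and at least $\frac12$. There are at least three nets, so two of them share a plane and $\mathrm{CA}\ge\frac12$. The number $\tau$ of tiles of $t$ is therefore $O(\mathrm{CA})$. By (1), all tiles have side at least $1/22$.

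The disk of radius $3s(W)$ around the centre of a tile $W$ meets at most two nets. A cell of side below $s(W)$ that meets $W$ lies in this disk, so it is an end of one of these nets. Only $O(1)$ larger cells meet $W$.

For each edge, choose a simple path of adjacent tiles between the centres of its cells, using tiles that meet its net or these cells. Every tile lies on $O(1)$ paths. Drawing each edge with one segment per tile gives $O(\tau)$ crossings, and also $n=O(\tau)$. This proves $\mathrm{CA}=\Omega(M)$.

For the second part, take a complete 4-ary tree of height $H$. Replace each node of height $h$ by a $2^h\times2^h$ mesh. Match each half of its left column and each half of its right column to the top row of one child, in planar order. The resulting graph is planar and has maximum degree four. It has $N=4^H$ *leaves*, namely the meshes of height 0, and $(H+1)N$ vertices. We may assume that $H$ is large. Other values of $n$ are reached by attaching a path, which we ignore below. Note that $NH^2=\Theta(n\log n)$.

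Identify each leaf with the centre of its cell, and define

$$\mu(y):=\sup_{r>0}\frac{\#\{\text{leaves in }B(y,r)\}}{r^2},\qquad\sigma(W):=s(W)\inf_W\sqrt\mu .$$

We bound $\sum_W\sigma(W)$ from both sides.

The weak maximal inequality [14] states that $|\{\mu>\theta\}|=O(N/\theta)$ for all $\theta>0$. Since $s(W)\le22s(W)^2$, the tiles with $\inf_W\mu>\theta$ contribute at most $22\int_{\mu>\theta}\sqrt\mu=O(N/\sqrt\theta)$. By Cauchy–Schwarz, the others contribute at most $(\tau\int_\Omega\min\{\mu,\theta\})^{1/2}$. Integrating the weak inequality once more gives

$$\sum_W\sigma(W)=O\Big(\frac N{\sqrt\theta}+\sqrt{\tau N\log(2+A\theta/N)}\Big). \tag{8}$$

Define the *length* of an edge as the sum of $\sigma$ over its tile path. Consider two leaves $x,x'$ at Euclidean distance $r$, and let $k$ be the number of leaves in $B(x,r)$. If a tile of side greater than $r$ meets this disk, then $t\ge2r$ on the disk. It then meets $O(1)$ tiles, so $k\le k_0$ for a constant $k_0$.

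If $k>k_0$, all tiles meeting $B(x,r)$ thus lie in $B(x,3r)$, where $\mu\ge k/(4r)^2$. In any chain of tiles from $x$ to $x'$, those meeting $B(x,r)$ have total side at least $r/\sqrt2$. So every walk in the graph from $x$ to $x'$ has length at least $\sqrt k/6$.

Fix a mesh of height $h$ with $4^h>2k_0$, and a uniformly random vertex of its top row. A *descent* moves down the column to a uniformly random row. It follows that row to a randomly chosen end, enters the child there, and continues in the same way until it reaches a leaf. Two independent descents from the same vertex end in independent uniform leaves below the mesh. With probability at least $\frac12$, these have $k\ge4^h/2$. Hence a descent has expected length $\Omega(2^h)$.

A descent visits a given mesh of height $i$ in this subtree with probability $4^{i-h}$, and enters it at a uniform top vertex. It then uses any given edge of this mesh, or edge to a child, with probability at most $2^{-i}$. Let $\sigma_i$ be the total length of such edges over all meshes of height $i$. Summing over the $N4^{-h}$ meshes of height $h$ and multiplying by $2^h$ gives

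$$\sum_{i\le h}2^{i-h}\sigma_i=\Omega(N).$$

Summing over $h$ gives $\sum_i\sigma_i=\Omega(NH)$. Each tile lies on $O(1)$ paths, so $\sum_W\sigma(W)=\Omega(NH)$.

Choose $\theta=c/H^2$ in (8), with a constant $c$ so large that the first term is at most half of this lower bound. We obtain

$$\tau\log\Big(2+\frac A{NH^2}\Big)=\Omega(NH^2).$$

Since $\tau=O(\mathrm{CA})$ and $\tau=O(A)$, both claims follow. □

## 7. RESULTS

**COROLLARY 9.** *The following hold for connected graphs with $n\ge4$ vertices and maximum degree four.*

*(a) The minimum critical area of $G$ is $\Theta(n+\mathrm{cr}(G))$. If $\mathrm{cr}(G)\ge n\log n$, this also holds with unit cells.*

*(b) The worst-case grid layout area of planar graphs is $\Theta(n\log n)$.*

*(c) There is a constant $c$ such that, for $A\ge cn\log n$, the worst case over planar graphs of the minimum critical area among layouts of area at most $A$ is*

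$$\Theta\Big(n+\frac{n\log n}{\log\big(A/(n\log n)\big)}\Big).$$

PROOF. The lower bounds follow from Theorem 2, since thickening and magnifying a grid layout gives a layout. For (b), where the bounding box need not be a square, the lower bound is Leighton's [6].

The upper bounds follow from Theorem 1. For (a), take $K=1$. For (c), write $A=e^xn\ln n$ and take $K=\max\{1,2(\ln n)/x\}$. The area used is $O(e^{x/2}n\log n)$, which is at most $A$ if $c$ is large enough. □

Table 1 shows some points on the tradeoff. In particular, linear critical area requires polynomially superlinear chip area for some planar graphs.

| Chip area | Critical area |
|---|---|
| $cn\log n$ | $\Theta(n\log n)$ |
| $cn\log^2n$ | $\Theta(n\log n/\log\log n)$ |
| $n^{1+\epsilon}$, fixed $0<\epsilon\le1$, large $n$ | $\Theta(n/\epsilon)$ |

*Table 1: Worst case over planar graphs of maximum degree four, with magnifiable cells*

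## 8. CONCLUSION

For graphs of maximum degree four with freely placed, magnifiable cells, the crossing number determines the best possible critical area up to a constant factor. For planar graphs we have also determined the worst-case price of saving area, all the way down to the optimal area $\Theta(n\log n)$.

Our constants are large, and we have not analyzed running time. With unit cells, Theorem 1 gives critical area $O(n\sqrt{\log n})$ for planar graphs, and we have not proved a matching lower bound. Fixed pins and blockages, as in the instances of [11], are outside our model.
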